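# What Equal-Count Bins Lose in Locating where Two Lipschitz Densities Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

The TEAM procedure of Pura, Chan and Xie locates where a treated density exceeds a control density by counting labels in equal-count bins. It therefore uses only ranks, and we determine what this costs. We consider Poisson samples of expected sizes $N_1,N_0$ from densities on $[0,1]$ that are bounded above and below, have Lipschitz constants $L_1,L_0$, and differ sparsely. Under growth conditions on these parameters and on the bin size, we find two sharp minimax thresholds for discovery with bin-level false discovery rate (FDR) control: one for rank procedures and one for all procedures. With $N=N_0+N_1$, they coincide exactly when $|N_1L_1-N_0L_0|\le N\min(L_0,L_1)$. For equal sample sizes, this means that the Lipschitz constants are within a factor of three. If $N_0\le N_1$ and $L_0/N_0=o(L_1/N_1)$, ranks lose a factor $N/N_0$ in efficiency, and this factor may grow at any rate $o(\log N/\log\log N)$. A new procedure attains the better threshold. Given the bin size, it needs neither the Lipschitz constants nor the sparsity. It controls the FDR in finite samples for all densities, where a bin is null if the treated density nowhere exceeds the control density on it.

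**Keywords:** Multiple testing, distribution difference, minimax lower bound, rank procedure, false discovery rate (FDR)

## 1. Introduction

Given samples from two distributions, one often wants to know where one density exceeds the other. In flow cytometry, the observations are marker intensities of treated and control cells, and a small region of excess points to cells that respond to the treatment. Such cells are rare, so it matters whether a method uses all the information in the data.

Methods for this problem include frequency difference gating (Roederer and Hardy, 2001), local kernel tests (Duong, 2013) and multi-resolution scanning (Soriano and Ma, 2017). Pura, Chan and Xie (2019) proposed TEAM. It cuts the pooled sample into bins with equal numbers of cells, tests the treated count in each bin, and aggregates the unrejected bins along a tree. They argue that thresholding these counts is optimal, because the local false discovery rate is monotone in the count. That argument starts after the binning, which has already discarded the spacings between cells.

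Earlier theory gives some reason to think that the spacings are dispensable. Rohde (2011) constructed an exact two-sample multiple test and proved it sharply minimax, in the tradition of Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). In her formulation, the pooled density is a nuisance parameter and smoothness is imposed on a normalized difference. On the other hand, pooled statistics are useful side information when many pairs of means are compared (Bourgon et al., 2010), particularly when both mean vectors are sparse (Liu, 2014; Cai et al., 2019). These results do not say whether spacings help when the assumption is a derivative bound on each density, as in Proposition 1 of Pura et al.

We answer this question for sparse differences, under Poisson sampling and the conditions of Section 4.1. Let $f$ be the pooled density. A difference that occupies pooled probability $v$ becomes discoverable at height $\{3f\Lambda\log(1/v)\}^{1/3}$. For the best rank procedure, $\Lambda$ equals
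$$\Lambda_R=(L_0+L_1)\Big(\frac1{N_0}+\frac1{N_1}\Big).$$
This has the form that the earlier theory suggests. For the best procedure of any kind, $\Lambda$ equals
$$\Lambda_*=\begin{cases}\Big(\sqrt{\frac{L_1-L_0}{N_1}}+\sqrt{\frac{2L_0}{N_0}}\Big)^2&\text{if }N_1(L_1-L_0)>2N_0L_0,\\[1ex] \Big(\sqrt{\frac{L_0-L_1}{N_0}}+\sqrt{\frac{2L_1}{N_1}}\Big)^2&\text{if }N_0(L_0-L_1)>2N_1L_1,\\[1ex] \Lambda_R&\text{otherwise.}\end{cases}\tag{1}$$
In the first two cases $\Lambda_*<\Lambda_R$, and no change to TEAM's tree, depth or thresholds can close the gap. The constant $\Lambda_*$ is attained by a procedure whose FDR control needs no smoothness at all. To our knowledge, the constant (1), its phase transition and its distribution-free attainment are new.

Section 2 gives the model and Section 3 the procedure. Section 4 states the results, Section 5 evaluates the loss in examples, and Section 6 discusses limitations. All proofs are in Appendix A.

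## 2. Model

The treated and control cells are independent Poisson processes on $[0,1]$ with intensities $N_1f_1$ and $N_0f_0$, where $f_1,f_0$ are densities. Put
$$N=N_0+N_1,\quad \theta=N_1/N,\quad \bar\theta=1-\theta,\quad f=\theta f_1+\bar\theta f_0,\quad D=f_1-f_0,\quad \ell=\log N,$$
and assume $N\ge3$. We write $F$ for both the measure and the distribution function of $f$.

Let $\mathcal Y=(Y_{(1)}<\dots<Y_{(\hat N)})$ be the pooled sample, and let $Z_k$ indicate that $Y_{(k)}$ is treated. Given $\mathcal Y$, the labels $Z_k$ are independent Bernoulli variables with means $\eta(Y_{(k)})$, where
$$\eta=\theta f_1/f=\theta+\theta\bar\theta D/f.\tag{2}$$

Fix a bin size $n$ and put $w=n/N$. The bins are $\Omega_i=(y_{i-1},y_i]$ for $i\le m=\lfloor \hat N/n\rfloor$, where $y_0=0$ and $y_i=Y_{(in)}$. Fewer than $n$ cells are left over. Let $X_i$ count the treated cells in $\Omega_i$. We test
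$$H_{\mathrm{null},i}:\ f_1\le f_0\text{ throughout }\Omega_i .\tag{3}$$
The non-null bins form the target set of Pura et al. A procedure returns a set $\mathcal R$ of bins, and its FDR is the expected proportion of null bins in $\mathcal R$, with $0/0=0$. TEAM works with the weaker null $\int_{\Omega_i}D\le0$. FDR control for that null implies FDR control for (3), so our lower bounds apply to both.

A **rank procedure** depends only on $(Z_1,\dots,Z_{\hat N})$ and independent randomization. Every function of $(X_1,\dots,X_m)$ is a rank procedure, including TEAM with any number of layers.

## 3. SPACE: Spacing-Assisted Conditional Testing

SPACE compares kernel estimates of $f_1$ and $f_0$ that have *different* bandwidths. This brings in the spacings, but it also creates a bias under the null. We remove the effect of that bias on the FDR by calibrating conditionally on $\mathcal Y$.

Let $K_b(y)=b^{-1}(1-|y|/b)_+$ and $q=\lceil\ell^5\rceil$. For bin $i$, let $z_i$ be the multiple of $w$ nearest to $y_i$. Let $\varphi_i=\lceil \ell w/|\Omega_i|\rceil/\ell$, a rounded estimate of $f$ on the bin.

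A *family* is a tuple $\kappa=(e,\varphi,b_0,b_1)$ with
$$e\in\{0,\dots,q-1\},\qquad \varphi\in\{j/\ell:1\le j\le\ell^2\},\qquad b_0,b_1\in\{jw:1\le j\le\ell^4\},$$
where $j$ ranges over integers. Its bins are $I_\kappa=\{i:i\equiv e \bmod q,\ \varphi_i=\varphi\}$. For $i\in I_\kappa$, define
$$T_{i\kappa}=\frac1{N_1}\sum_{Y\text{ treated}}K_{b_1}(Y-z_i)-\frac1{N_0}\sum_{Y\text{ control}}K_{b_0}(Y-z_i),\tag{4}$$
where the sums run over the cells in bins $i'$ with $|i'-i|<q$.

Let $\mathcal P=\{1,2,4,\dots\}\cap[1,N]$. Let $Q=O(\ell^{16})$ be $|\mathcal P|$ times the number of families. Let $X^\circ$ be the least integer with $\mathrm P\{\mathrm{Bin}(n,\theta)\ge X^\circ\}\le\ell^{-30}$.

**Algorithm 1: SPACE.** The input is the labelled sample, $N_0$, $N_1$, $n$ and $\alpha\in(0,1)$.

1. For each $\kappa$ and $i\in I_\kappa$, let $p_{i\kappa}(t)$ be the probability of $\{X_i\ge X^\circ,\ T_{i\kappa}>t\}$ when the labels in bin $i$ are redrawn as independent Bernoulli$(\theta)$ variables and everything else is held fixed.
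2. For each $r\in\mathcal P$, set
$$t_\kappa(r)=\min\Big\{t\ge0:\sum_{i\in I_\kappa}p_{i\kappa}(t)\le \frac{\alpha r}{Q}\Big\},\qquad \mathcal R_r=\bigcup_\kappa\{i\in I_\kappa:X_i\ge X^\circ,\ T_{i\kappa}>t_\kappa(r)\}.$$
3. Output $\mathcal R_r$ for the largest $r\in\mathcal P$ with $|\mathcal R_r|\ge r$. If there is none, output $\emptyset$.

The minimum exists by right continuity, and $\mathcal R_r$ increases with $r$. **Rank-SPACE** is the same algorithm run after replacing each $Y_{(k)}$ by $k/N$.

The residue classes follow the coding idea of Besag (1974). Steps 2 and 3 use conditional calibration (compare Fithian and Lei, 2022) and self-consistency (Blanchard and Roquain, 2008).

## 4. Theoretical Properties

### 4.1. Conditions

Let $L_0,L_1\ge0$, with $L=L_0+L_1>0$ and $L_{\min}=\min(L_0,L_1)$. Define
$$\Psi(x)=L\Big(\sqrt{x/N_1}+\sqrt{(1-x)/N_0}\Big)^2,\qquad \mathcal X=\{x:|xL-L_1|\le L_{\min}\}\subseteq[0,1].$$

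**Proposition 1.** *We have $\Lambda_*=\max_{\mathcal X}\Psi$ and $\Lambda_R=\max_{[0,1]}\Psi$, and $L/N\le\Lambda_*\le\Lambda_R$. Moreover, $\Lambda_*=\Lambda_R$ if and only if*
$$|N_1L_1-N_0L_0|\le NL_{\min}.\tag{5}$$

Limits are taken as $N\to\infty$, and $\theta,L_0,L_1,n,v$ may depend on $N$. Put
$$\ell_v=\log(1/v),\qquad d=(\Lambda_*\ell)^{1/3},\qquad h=d/L.$$
A critical difference has height of order $d$ and width of order $h$.

**C1** $\min(\theta,\bar\theta)\ge1/\ell$, and $L=N^{a+o(1)}$ for a constant $a\in[0,1)$.

**C2** $v=N^{-\gamma+o(1)}$ for a constant $0<\gamma<(1+2a)/3$.

**C3** $w=o(h)$ and $n\theta\bar\theta d^2/\log\ell\to\infty$.

Condition C1 covers both fixed derivative bounds and increasingly spiky densities. It gives
$$\Lambda_R\le2\ell\Lambda_*,\qquad d=N^{-(1-a)/3+o(1)},\qquad h=N^{-(1+2a)/3+o(1)}.$$
Condition C2 says that the differential region is sparse but spans many critical widths.

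Condition C3 says that a critical difference covers many bins, and that each of them carries a little evidence of its own. Since
$$n\theta\bar\theta d^2=(w/h)\,\ell\,\Lambda_*/\Lambda_R,\tag{6}$$
a bin size satisfying C3 exists exactly when $\Lambda_R/\Lambda_*=o(\ell/\log\ell)$. This always holds for fixed $\theta$. Under C3 we have $h/\ell\le w\le h$ for large $N$.

Fix constants $0<M_1<1<M_2$. For $\Lambda>0$, the region to be found is
$$S=\big\{y:D(y)\ge\{3f(y)\Lambda\ell_v\}^{1/3}\big\}.$$
Let $\mathcal F(\Lambda)$ be the set of pairs of densities such that $f_s$ is $L_s$-Lipschitz and $M_1\le f_s\le M_2$ for $s=0,1$, and
$$F(S)\ge v,\qquad \int D_+\le vd\,\ell^4.\tag{7}$$
The second inequality is the sparsity assumption. For $\Lambda$ at least of order $\Lambda_*$, the first inequality already forces an excess mass of order $vd$. The construction in the proof of Theorem 1 also shows that $\mathcal F(\Lambda)$ is nonempty for large $N$ when $\Lambda_*\le\Lambda=O(\Lambda_R)$.

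Let $U$ be the number of sampled cells in $S$ that lie in rejected bins. The power is
$$\mathrm{Pow}=\mathrm E\,U/\{NF(S)\}.$$

### 4.2. Lower Bounds

**Theorem 1.** *Assume C1, C2 and $w\le h$, and fix $c\in(0,1)$. Consider either*

*(a) any procedure, with $\Lambda=c\Lambda_*$; or*

*(b) any rank procedure, with $c\Lambda_*\le\Lambda\le c\Lambda_R$.*

*If $\limsup_N\sup_{\mathcal F(\Lambda)}\mathrm{FDR}\le\alpha$, then $\limsup_N\inf_{\mathcal F(\Lambda)}\mathrm{Pow}\le\alpha$.*

The procedure may know every parameter of the class, and it need not be valid outside the class. Power $\alpha$ is what one gets by rejecting every bin with probability $\alpha$.

### 4.3. Validity and Attainment

**Theorem 2.** *For every bin size and every pair of densities, SPACE and Rank-SPACE have $\mathrm{FDR}\le\alpha$ for the hypotheses (3).*

**Theorem 3.** *Assume C1–C3 and fix $c>1$. Then $\inf_{\mathcal F(\Lambda)}\mathrm{Pow}\to1$*

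*(a) for SPACE, if $\Lambda\ge c\Lambda_*$;*

*(b) for Rank-SPACE, if $\Lambda\ge c\Lambda_R$.*

Both thresholds are therefore sharp under C1–C3. Requiring validity for all densities does not change either of them.

**Corollary 1.** *Assume C1 and C2, and suppose that*
$$N_0\le N_1,\qquad L_0/N_0=o(L_1/N_1),\qquad N/N_0=o(\log N/\log\log N).$$
*Then some bin size satisfies C3, and for any such bin size the sharp thresholds satisfy*
$$\Lambda_*\sim L_1/N_1,\qquad \Lambda_R/\Lambda_*\sim N/N_0 .$$

When $L_0=0$, the control density is known to be uniform, and Theorem 1(a) shows that $L_1/N_1$ cannot be improved even then. Under Corollary 1, a control sample that is a vanishing fraction of the data is thus as good as a known control density, to first order. In that regime, rank procedures lose in the rate and not only in the constant.

## 5. Examples

At fixed sample proportions, both constants are proportional to $1/N$. The ratio $\Lambda_R/\Lambda_*$ is therefore the factor by which the best rank procedure needs more cells. The following values are computed from (1).

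| $N_1:N_0$ | $L_1/L_0=1$ | $3$ | $9$ | $99$ | $\infty$ |
|---|---|---|---|---|---|
| 1:1 | 1 | 1 | 1.11 | 1.56 | 2 |
| 4:1 | 1 | 1.11 | 1.56 | 3.09 | 5 |
| 9:1 | 1 | 1.25 | 2 | 5 | 10 |

The last column describes a narrow responsive population on a smooth background.

The transition (5) has a simple explanation. For rank procedures, the hardest difference is a tent in which $f_1$ rises with slope $L_1$ and $f_0$ dips with slope $L_0$. The pooled density then has a tent of slope $\theta L_1-\bar\theta L_0$. If (5) holds, a density common to both samples can carry the same tents all over the null region, so the spacings reveal nothing. If (5) fails, no common density in the class is steep enough to do this.

## 6. Discussion

For sparse Lipschitz differences under C1–C3, reducing the data to ranks is free in the minimax sense exactly when $\Lambda_R/\Lambda_*\to1$. Otherwise, part of the loss occurs before the first layer of any aggregation tree.

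Our results concern one marker, Poisson sample sizes and first-order asymptotics. The powers of $\log N$ in Algorithm 1 were chosen to keep the proofs short, and they make it too conservative for realistic sample sizes. Theorem 2 concerns the nulls (3), not the bin-average nulls. We do not claim attainment outside C3, nor that the condition on $N/N_0$ in Corollary 1 is necessary.

## Appendix A. Proofs of the Main Results

Write $a_N\asymp b_N$ if the ratio is bounded above and below. The letters $C$ and $c'$ denote positive constants that may change from line to line. Asymptotic statements hold for large $N$, uniformly over $\mathcal F(\Lambda)$. We use
$$\int K_b=1,\qquad \int|y|K_b(y)\,dy=b/3,\qquad \int K_b^2=2/(3b).$$

We also use Bernstein's inequality. Suppose that $T$ is a sum of independent terms, each within $B$ of its mean, or the sum over a Poisson process of a function bounded in absolute value by $B$. Then each tail of $T-\mathrm ET$ at distance $t$ is at most
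$$\exp\{-t^2/(2\,\mathrm{Var}\,T+2Bt/3)\}.$$
See Reynaud-Bouret (2003) for the Poisson case.

**Proof of Proposition 1.** The function $\sqrt\Psi$ is strictly concave. Its maximum is at $\bar\theta$, and $\Psi(\bar\theta)=L/(N\theta\bar\theta)=\Lambda_R$. The set $\mathcal X$ is $[(L_1-L_0)/L,1]$ if $L_0\le L_1$, and $[0,2L_1/L]$ otherwise. The maximizer $x_*$ on $\mathcal X$ is the point nearest to $\bar\theta$, which gives (1). Condition (5) says that $\bar\theta\in\mathcal X$. Finally, $\Psi(x)\ge L\{x/N_1+(1-x)/N_0\}\ge L/N$. ∎

The first lemma supplies the optimal bandwidths and the least favourable tents.

**Lemma 1.** *Assume C1.*

*(i) There are $\beta_0,\beta_1\in(0,\ell^2]$ with*
$$L_1\beta_1+L_0\beta_0+L_{\min}|\beta_0-\beta_1|\le L,\qquad \frac L{N_1\beta_1}+\frac L{N_0\beta_0}\le(1+o(1))\Lambda_*.$$

*(ii) There are $x\in\mathcal X$ and $\beta_0,\beta_1\in(0,\ell^2]$ with*
$$x\beta_1+(1-x)\beta_0=1,\qquad N_1x^2\beta_1^3+N_0(1-x)^2\beta_0^3=(1+o(1))L/\Lambda_*.$$

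**Proof.** For $0<x<1$, put
$$\beta_1(x)=\sqrt{\frac{L}{N_1x\Psi(x)}},\qquad \beta_0(x)=\sqrt{\frac{L}{N_0(1-x)\Psi(x)}}.$$
Substitution gives
$$x\beta_1+(1-x)\beta_0=1,\qquad \frac L{N_1\beta_1}+\frac L{N_0\beta_0}=\Psi(x),\qquad N_1x^2\beta_1^3+N_0(1-x)^2\beta_0^3=\frac L{\Psi(x)}.$$
In particular $\beta_1\le1/x$ and $\beta_0\le1/(1-x)$. Also, $\beta_1(x)-\beta_0(x)$ has the sign of $\Psi'(x)$. The first expression in (i) equals
$$L\max_{x'\in\mathcal X}\{x'\beta_1+(1-x')\beta_0\}.\tag{A.1}$$

Suppose that $\ell^{-2}\le x_*\le1-\ell^{-2}$. Take $x=x_*$ and $\beta_s=\beta_s(x_*)$ in both parts. Since $(x'-x_*)\Psi'(x_*)\le0$ for $x'\in\mathcal X$, the maximum in (A.1) is attained at $x_*$, so (A.1) equals $L$.

Suppose next that $x_*>\tilde x=1-\ell^{-2}$. Since $\tilde x>\bar\theta$, we have $\mathcal X=[x_*,1]$. On $[\tilde x,1]$, C1 gives $1\le\Psi/\Psi(1)\le(1+\ell^{-1/2})^2$. For (i), take $\beta_s=\beta_s(\tilde x)$. Then $\beta_1<\beta_0$, so the linear function in (A.1) is at most its value $1$ at $\tilde x$. For (ii), take $x=\beta_0=\beta_1=1$. The case $x_*<\ell^{-2}$ is symmetric. ∎

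Let $\mathcal E$ be the event that every interval $I$ with $F(I)\ge w/2$ contains between $(1-1/\ell)NF(I)$ and $(1+1/\ell)NF(I)$ cells. Call bin $i$ *interior* if $[y_i-\ell^5w,\,y_i+\ell^5w]\subseteq[0,1]$. Call it *quiet* if, in addition, $|D|\le d/\ell$ on that interval. For fixed densities, all these notions depend only on $\mathcal Y$.

**Lemma 2.** *Assume C1–C3 and $\Lambda\ge\Lambda_*$. Then $\mathrm P(\mathcal E)\to1$, and the following hold on $\mathcal E$.*

*(i) $|\Omega_i|=\{1+O(1/\ell)\}w/f(y_i)$ for all $i$, and $1-y_m=O(w)$.*

*(ii) There are $O(\ell^5)$ non-interior bins and $O(\ell^{11}v/w)$ non-quiet bins.*

*(iii) On every bin that meets $S$ we have $D\ge c'd$. In particular, such a bin is not quiet.*

**Proof.** Approximate intervals from inside and outside by the $O(N^2)$ intervals with endpoints in $\{F^{-1}(j/N)\}\cup\{1\}$. For each of these with $F$-measure at least $w/4$, a relative deviation of $1/(2\ell)$ has probability at most $2\exp(-c'n/\ell^2)$. Since $n\ge N^{c'}$, we get $\mathrm P(\mathcal E)\to1$.

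On $\mathcal E$ we have $F(\Omega_i)=\{1+O(1/\ell)\}w$ and $F((y_m,1])\le2w$. Both $f$ and $D$ vary by $O(Lw)=o(d)$ on a bin. This gives (i), (iii) and the first count in (ii).

Suppose that bin $i$ is interior but not quiet. As $D$ is $L$-Lipschitz and $h/\ell\le w$, the integral of $|D|$ within distance $\ell^5w$ of $y_i$ is at least $dh/(2\ell^2)$. Each point is within that distance of $O(\ell^5)$ of the $y_i$. Also $\int|D|=2\int D_+\le2vd\ell^4$. Hence there are $O(\ell^{11}v/h)$ such bins. Since $w\le h\le v$, (ii) follows. ∎

**Lemma 3.** *Assume C1–C3 and $\Lambda\ge\Lambda_*$. For either version of SPACE, suppose that there are a constant $\epsilon>0$ and nonrandom $\tau_\kappa\in[0,\infty]$ such that*
$$\mathrm E\Big[1_{\mathcal E}\sum_{i\in I_\kappa\text{ quiet}}p_{i\kappa}(\tau_\kappa)\Big]\le Cv^{1+\epsilon}/w\quad\text{for every }\kappa,\tag{A.2}$$
$$\mathrm E\big[1_{\mathcal E}\,\#\{i\text{ interior}:\ \Omega_i\cap S\ne\emptyset,\ T_{i\kappa}\le\tau_\kappa\text{ whenever }i\in I_\kappa\}\big]=o(v/w).\tag{A.3}$$
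*Then $\mathrm{Pow}\to1$.*

**Proof.** Choose $r\in\mathcal P$ with $v/(4w)\le r\le v/(2w)$. Then $\alpha r/Q\ge c'\ell^{-16}v/w$. Since $p_{i\kappa}\le\ell^{-30}$, the non-quiet bins contribute $O(\ell^{-19}v/w)$ to $\sum_{I_\kappa}p_{i\kappa}(\tau_\kappa)$ on $\mathcal E$. Apply Markov's inequality to (A.2) and take a union bound over the families. With probability tending to one, $t_\kappa(r)\le\tau_\kappa$ for all $\kappa$.

Next put $V=n\theta\bar\theta$. Bernstein's inequality and C3 give
$$X^\circ\le n\theta+C\big(\sqrt{V\log\ell}+\log\ell\big)=n\theta+o(Vd).$$
Condition on $\mathcal Y\in\mathcal E$ and take a bin that meets $S$. By (2) and Lemma 2(iii), $X_i$ has mean at least $n\theta+c'Vd$. Its variance is $O(V)$, because $\eta(1-\eta)=\theta\bar\theta f_0f_1/f^2$. Chebyshev's inequality gives $\mathrm P(X_i<X^\circ\mid\mathcal Y)=O\{1/(Vd^2)\}=o(1)$.

On these events, a cell in $S$ can be missed by $\mathcal R_r$ in only three ways.

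- It is left over or lies in a non-interior bin. This affects $O(\ell^5n)=o(Nv)$ cells.
- Its bin has $X_i<X^\circ$. This affects $o_P\{NF(S)\}$ cells.
- Its bin is counted in (A.3). This affects $o_P(Nv)$ cells.

The number of cells in $S$ is Poisson with mean $NF(S)\ge Nv\to\infty$. So $\mathcal R_r$ captures $\{1+o_P(1)\}NF(S)$ of them. With probability tending to one, it follows that $|\mathcal R_r|\ge v/(2w)\ge r$, and then the output contains $\mathcal R_r$. Thus $U/\{NF(S)\}\to1$ in probability. Fatou's lemma and $\mathrm{Pow}\le1$ finish the proof. ∎

**Proof of Theorem 1.**

*1) Construction.* In case (a), take $x,\beta_0,\beta_1$ from Lemma 1(ii). In case (b), take $x=L_1/L$ and $\beta_0=\beta_1=1$. Put
$$\Delta=(3c^{-1/2}\Lambda\ell_v)^{1/3},\quad A_1=xL,\quad A_0=(1-x)L,\quad b_s=\beta_s\Delta/L,\quad b=\max(b_0,b_1),$$
and $\rho=L_1-A_1=A_0-L_0$. Then $|\rho|\le L_{\min}$, $A_s\le2L_s$, and $c'd\le\Delta\le C\ell^{1/3}d$.

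Divide $[0,1]$ into $J=\lfloor L/(\ell^4\Delta)\rfloor$ blocks of length $H=1/J$. Note that $b\le H/\ell^2$. With $y$ measured from the centre of a block, define
$$g(y)=1+\rho\{(b-|y|)_+-b^2/H\},\qquad u_s(y)=A_s(b_s-|y|)_+-A_sb_s^2K_{H/8}(y-H/4).$$
Let $\xi_1,\dots,\xi_J$ be independent Bernoulli$(\pi)$ variables with $\pi=v\ell^5$. Call block $j$ *active* if $\xi_j=1$. On block $j$, set
$$f_1=g+\xi_ju_1,\qquad f_0=g-\xi_ju_0.$$
The tent in $g$ is a decoy, present in both densities and in every block. In case (b), $\rho=0$ and $g=1$.

*2) The pair belongs to $\mathcal F(\Lambda)$ with probability tending to one.* Since $\int u_s=0$, each $f_s$ has integral $H$ on every block. Each $f_s$ is continuous and equals $1+O(\ell^2\Delta)=1+o(1)$.

On $0<y<b_s$ in an active block, the slope of $f_s$ is $-\rho-A_1=-L_1$ for $s=1$, and $-\rho+A_0=L_0$ for $s=0$. The slopes on $-b_s<y<0$ are their negatives. Elsewhere the slope is $0$, $\pm\rho$, or at most $64A_sb_s^2/H^2\le L_s$ in absolute value. So $f_s$ is $L_s$-Lipschitz.

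In an inactive block $D=0$. In an active block, $D(y)\ge\Delta-L|y|$ for $|y|\le H/8$, because $A_0b_0+A_1b_1=\Delta$. The threshold that defines $S$ is $\{c^{1/6}+o(1)\}\Delta$. Hence $S$ has the same $F$-measure $\nu\ge c'H/\ell^4$ in every active block.

By C2, $\pi J\to\infty$. So, with probability tending to one, $\pi J/2\le\sum_j\xi_j\le2\pi J$. In that case
$$F(S)\ge c'v\ell\ge v,\qquad \int D_+\le2\pi J\Delta b\le2v\ell^3\Delta\le vd\ell^4,$$
which is (7).

*3) Information in one block.* In case (a), the data are the two samples. In case (b), we give the procedure the labelled points $F(Y)$, which determine the label sequence. The map $F$ fixes the block endpoints. The transformed points in a block form a homogeneous Poisson process of rate $N$. Their labels have mean $\theta$ if the block is inactive, and mean $\eta\circ F^{-1}$ if it is active.

In both cases, the pairs consisting of $\xi_j$ and the data in block $j$ are independent over $j$. Let $\Gamma_j$ be the likelihood ratio of active to inactive in block $j$. When $\xi_j=1$,
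$$\log\Gamma_j=\sum_{s=0,1}\ \sum_{Y\text{ in sample }s\text{ and block }j}\log\frac{f_s(Y)}{G(Y)},$$
where $G=g$ in case (a) and $G=f$ in case (b). On the block, $\int(f_s-G)=0$, and $f_s$ and $G$ are $1+o(1)$. So $\log\Gamma_j$ has mean $(1+o(1))\mathcal I$ and variance $(2+o(1))\mathcal I$, where
$$\mathcal I=\frac12\sum_sN_s\int(f_s-G)^2.$$

We have $\int u_s^2=(1+o(1))\,2A_s^2b_s^3/3$. In case (a), Lemma 1(ii) gives
$$\mathcal I=(1+o(1))\frac{\Delta^3}{3L}\{N_1x^2\beta_1^3+N_0(1-x)^2\beta_0^3\}=(1+o(1))\frac{\Delta^3}{3\Lambda_*}.$$
In case (b), $f_1-f=\bar\theta D$ and $f_0-f=-\theta D$, so
$$\mathcal I=\frac{N\theta\bar\theta}2\int D^2=(1+o(1))\frac{\Delta^3}{3\Lambda_R}.$$
In both cases $\mathcal I\le\{c^{1/2}+o(1)\}\ell_v$. Put $\Gamma=\exp(c^{1/4}\ell_v)$. Chebyshev's inequality gives
$$\mathrm P(\Gamma_j>\Gamma\mid\xi_j=1)\to0.\tag{A.4}$$

*4) FDR control limits the number of rejections.* From now on, probabilities include the randomness of $\xi$. A non-null bin meets an active block. The number of non-null bins is therefore at most $2\sum_j\xi_j$ plus $1/n$ times the number of cells in active blocks. Since $w\le h\le H$, this has expectation at most $3\pi/w$. With probability tending to one, it is at most $\sqrt\ell\,\pi/w$.

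Let $\mathcal A=\{|\mathcal R|\le\ell\pi/w\}$. On $\mathcal A^c$, apart from an event of probability $o(1)$, the false discovery proportion is at least $1-\ell^{-1/2}$. By step 2 and the FDR assumption,
$$\mathrm P(\mathcal A^c)\le\alpha+o(1).\tag{A.5}$$

*5) Power.* Let $U_j$ count the cells of block $j$ that lie in $S$. Let $W_j$ count the cells of block $j$ that lie in rejected bins. Put $\mu=\mathrm E\sum_jU_j=N\nu\pi J\ge Nv$. Then
$$U\le1_{\mathcal A^c}\sum_jU_j+\sum_jU_j1\{\Gamma_j>\Gamma\}+1_{\mathcal A}\sum_j\xi_jW_j1\{\Gamma_j\le\Gamma\}.$$

The variance of $\sum_jU_j$ is at most $\mu+\mu^2/(\pi J)=o(\mu^2)$. By (A.5), the first term has mean at most $\{\alpha+o(1)\}\mu$.

In an inactive block $U_j=0$. In an active block, $U_j$ is Poisson with mean $N\nu\to\infty$. By (A.4) and the Cauchy–Schwarz inequality, the second term has mean $o(\mu)$.

For the third term, note that $\mathcal A$, $W_j$ and $\Gamma_j$ are functions of the data and the procedure's randomization. The posterior probability of $\xi_j=1$ is $\pi\Gamma_j/(1-\pi+\pi\Gamma_j)\le2\pi\Gamma_j$. On $\mathcal A$ we have $\sum_jW_j\le N\ell\pi$. So the third term has mean at most
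$$2\pi\Gamma\cdot N\ell\pi=2Nv\cdot v^{1-c^{1/4}}\ell^{11}=o(\mu).$$

Hence $\mathrm EU\le\{\alpha+o(1)\}\mu$. On the other hand, step 2 and the concentration of $\sum_j\xi_j$ give $\mathrm EU\ge\{1-o(1)\}\mu\inf_{\mathcal F(\Lambda)}\mathrm{Pow}$. ∎

**Proof of Theorem 2.** Fix a family $\kappa$. Condition on $\mathcal Y$ and on all labels outside the bins of $I_\kappa$. This determines which bins are null. Distinct indices in $I_\kappa$ differ by at least $q$, so it also determines every function $p_{i\kappa}$ with $i\in I_\kappa$, and hence every $t_\kappa(r)$.

In a null bin, the labels are conditionally independent with means at most $\theta$, by (2). Both $X_i$ and $T_{i\kappa}$ are nondecreasing in each label. The conditional probability of $\{X_i\ge X^\circ,\ T_{i\kappa}>t_\kappa(r)\}$ is therefore at most $p_{i\kappa}(t_\kappa(r))$. So the family contributes at most $\alpha r/Q$ null bins to $\mathcal R_r$ in expectation.

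Let $V_r$ be the number of null bins in $\mathcal R_r$. By step 3 of the algorithm, the false discovery proportion is at most $\sum_{r\in\mathcal P}V_r/r$. Its mean is at most $\sum_r\sum_\kappa\alpha/Q=\alpha$. The argument is the same for both versions. ∎

**Proof of Theorem 3.** We verify (A.2) and (A.3). The constant $\epsilon>0$ is chosen small in terms of $c,\gamma,M_1,M_2$.

*a) SPACE.* By Lemma 2(i), the following hold on $\mathcal E$ for interior bins:

- $\varphi_i=f(z_i)+O(1/\ell)$;
- each multiple of $w$ equals $z_i$ for $O(1)$ indices $i$;
- $T_{i\kappa}=T(z_i)$, where $T(z)$ is (4) centred at $z$ and summed over all cells.

For the last statement, the kernel windows meet only $O(\ell^4)$ bins and contain no leftover cell. We need only consider families with $M_1/2\le\varphi\le2M_2$, and we set $\tau_\kappa=\infty$ for the others. Put
$$\sigma_\kappa^2=\frac{2\varphi}3\Big(\frac1{N_1b_1}+\frac1{N_0b_0}\Big),\qquad \tau_\kappa=\frac{L_{\min}|b_0-b_1|}3+(1+\epsilon)\sigma_\kappa\sqrt{2\ell_v}+\epsilon d.$$

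*a1) Proof of (A.2).* Let $T^+(z)$ be $T(z)$ computed with conditionally independent labels of means $\max(\eta,\theta)$. These means dominate those of both the true and the redrawn labels. So on $\mathcal E$, for quiet $i\in I_\kappa$,
$$\mathrm E\{p_{i\kappa}(\tau_\kappa)\mid\mathcal Y\}\le\mathrm P\{T^+(z_i)>\tau_\kappa\mid\mathcal Y\}.$$
The left side of (A.2) is therefore at most $C\sum_z\mathrm P\{T^+(z)>\tau_\kappa\}$. The sum runs over the nonrandom set of multiples $z$ of $w$ such that $|f(z)-\varphi|\le C/\ell$, the window $[z-\ell^4w,z+\ell^4w]$ lies in $[0,1]$, and $|D|\le d/\ell$ on this window.

Under the new labels, the samples are independent Poisson processes with intensities $N_1(f+\bar\theta D_+)$ and $N_0(f-\theta D_+)$. Both functions in parentheses lie between $f_0$ and $f_1$. On the window they are thus within $d/\ell$ of $g$, where $g$ now denotes a member of $\{f_0,f_1\}$ that is $L_{\min}$-Lipschitz. Hence
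$$\mathrm ET^+(z)\le\int K_1(u)\{g(z+b_1u)-g(z+b_0u)\}\,du+\frac{2d}\ell\le\frac{L_{\min}|b_0-b_1|}3+\frac{2d}\ell.$$

On the window, $f$ varies by $O(\ell^4d)=o(1)$, so $\mathrm{Var}\,T^+(z)=(1+o(1))\sigma_\kappa^2$. The summands are $O(\sigma_\kappa^2)$. Also $\sigma_\kappa\sqrt{\ell_v}=o(1)$, because $N_sb_s\ge n/\ell$. Bernstein's inequality gives
$$\mathrm P\{T^+(z)>\tau_\kappa\}\le\exp[-\{(1+\epsilon)^2-o(1)\}\ell_v]\le v^{1+\epsilon}.$$
There are $O(1/w)$ points $z$, so (A.2) holds.

*a2) Proof of (A.3).* Call a multiple $z$ of $w$ *marked* if it lies within $Cw$ of $S$ and its window lies in $[0,1]$. For a suitable $C$, on $\mathcal E$ every interior bin that meets $S$ has $z_i$ marked. We have $D\ge c'd$ within distance $w$ of a marked point. By (7), there are $O(\ell^4v/w)$ marked points.

For a marked $z$, put $\Delta_z=\{3f(z)\Lambda_*\ell_v\}^{1/3}\asymp d$. Then $D(z)\ge c^{1/3}\Delta_z-o(d)$. Take $\beta_s$ from Lemma 1(i), and let $b_s$ be $\beta_s\Delta_z/L$ rounded up to a multiple of $w$. These bandwidths are available, since $b_s\le C\ell^2h+w\le\ell^4w$. Using $Lw=o(d)$, we obtain for every $\varphi=f(z)+O(1/\ell)$ that
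$$L_1b_1+L_0b_0+L_{\min}|b_0-b_1|\le\Delta_z+o(d),$$
$$2\ell_v\sigma_\kappa^2\le(1+o(1))\frac{4f(z)\Lambda_*\ell_v}{3\Delta_z}=(1+o(1))\Big(\frac{2\Delta_z}3\Big)^2.$$
Since $\mathrm ET(z)\ge D(z)-(L_1b_1+L_0b_0)/3$, it follows that
$$\mathrm ET(z)-\tau_\kappa\ge\Big(c^{1/3}-1-\frac{2\epsilon}3\Big)\Delta_z-\epsilon d-o(d)\ge\epsilon d.$$

The variance and the summands of $T(z)$ are $O(d^2/\ell)$. Bernstein's inequality gives $\mathrm P\{T(z)\le\mathrm ET(z)-\epsilon d\}\le N^{-c'}$. A bin with $z_i=z$ is counted in (A.3) only on this event. The left side of (A.3) is therefore $O(N^{-c'}\ell^4v/w)=o(v/w)$.

*b) Rank-SPACE.* Here $z_i=iw$, and all bins have the same $\varphi_i$. The notions "interior" and "quiet" still refer to the true positions. Set $\tau_\kappa=\infty$ unless $b_0=b_1=b$. In that case put
$$\sigma_\kappa^2=\frac2{3N\theta\bar\theta b},\qquad \tau_\kappa=(1+\epsilon)\sigma_\kappa\sqrt{2\ell_v}+\epsilon d.$$
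Condition on $\mathcal Y\in\mathcal E$. For an interior bin,
$$T_{i\kappa}=\sum_k\omega_k\frac{Z_k-\theta}{\theta\bar\theta},\qquad \omega_k=\frac1{Nb}\Big(1-\frac{|k-in|}{Nb}\Big)_+ .$$
Since $Nb$ is a large integer,
$$\sum_k\omega_k=1,\qquad \sum_k\omega_k|k-in|\le \frac{Nb}3,\qquad \sum_k\omega_k^2=\frac{2+o(1)}{3Nb}.$$
By (2), $(Z_k-\theta)/(\theta\bar\theta)$ has conditional mean $D/f$ and variance $f_0f_1/(f^2\theta\bar\theta)$, both evaluated at $Y_{(k)}$. The summands of $T_{i\kappa}$ are $O(\sigma_\kappa^2)$. Whenever $\omega_k>0$, the event $\mathcal E$ gives
$$|Y_{(k)}-y_i|\le(1+o(1))\frac{|k-in|}{Nf(y_i)}+O(w)=O(\ell^4w).\tag{A.6}$$

*b1) Proof of (A.2).* Take a quiet bin and redraw its labels. The statistic has conditional mean $O(d/\ell)$ and variance $(1+o(1))\sigma_\kappa^2$. As in a1), Bernstein's inequality gives $\mathrm E\{p_{i\kappa}(\tau_\kappa)\mid\mathcal Y\}\le v^{1+\epsilon}$. There are $O(1/w)$ bins on $\mathcal E$, so (A.2) holds.

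*b2) Proof of (A.3).* Take an interior bin that meets $S$, and put $\Delta_i=\{3f(y_i)\Lambda_R\ell_v\}^{1/3}$. Then $c'd\le\Delta_i\le C\ell^{1/3}d$ and $D(y_i)\ge\{c^{1/3}-o(1)\}\Delta_i$. Let $b$ be $f(y_i)\Delta_i/L$ rounded up to a multiple of $w$, which is at most $\ell^4w$. By (A.6) and the Lipschitz bound on $D$,
$$\mathrm E(T_{i\kappa}\mid\mathcal Y)\ge\Big\{c^{1/3}-\frac13-o(1)\Big\}\frac{\Delta_i}{f(y_i)},\qquad 2\ell_v\sigma_\kappa^2\le\frac{4\Lambda_R\ell_v}{3f(y_i)\Delta_i}=\Big\{\frac{2\Delta_i}{3f(y_i)}\Big\}^2.$$
So the conditional mean exceeds $\tau_\kappa$ by at least $\epsilon\Delta_i$. The variance and the summands are $O(\Delta_i^2/\ell)$, and hence $\mathrm P(T_{i\kappa}\le\tau_\kappa\mid\mathcal Y)\le N^{-c'}$. By Lemma 2, only $O(\ell^{11}v/w)$ bins meet $S$. This proves (A.3).

Lemma 3 now gives both parts. ∎

**Proof of Corollary 1.** The assumptions give $L_0=o(L_1)$, so the first case of (1) applies for large $N$. There the second square root is negligible relative to the first, so $\Lambda_*\sim L_1/N_1$. Also $\Lambda_R=LN/(N_0N_1)\sim(N/N_0)\Lambda_*$. By (6), a bin size satisfying C3 exists. Theorems 1–3 show that both thresholds are sharp. ∎
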